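# The Cost of Componentwise Lipschitz Learning for Signal Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz learning when the $d$ components of a signal are learned separately. The componentwise hypothesis of Jiang, Ahn and Wang loses a factor $\sqrt d$ in robustness and a factor $1+\sqrt d$ in precision, whereas joint learning loses only constants. We show that this loss is inherent. When the observations have large enough dimension, every robust componentwise method, including nonlinear and randomized ones, loses $\frac12\sqrt d$ in precision. If it fits the training signals, it also loses $\frac12\sqrt d$ in robustness. The first bound is optimal up to an additive $\frac12$. For the second, we construct a componentwise method that loses only $\frac2\pi\sqrt d+O(\sqrt{\log d})$. If each component may be learned from $k$ adaptively chosen components of the training signals, both optimal losses are $\Theta(\sqrt{d/k})$.

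## 1 Introduction

A signal to be recovered from its observation usually has many components, such as the pixels of an image. The simplest way to learn the recovery is to train one scalar model for each component. This is a standard approach to multi-output regression [4], and it is the one used in the Lipschitz learning framework of Jiang, Ahn and Wang [1].

In that framework, a signal $x\in\mathbb R^N$ is an $\omega$-Lipschitz function of its observation $y=A\circ x\in\mathbb R^M$. The hypothesis applies the McShane–Whitney formula [2] to each of $d$ components. Here $d=N$ in general, and $d=N-M$ for linear observations. The hypothesis is $\omega\sqrt d$-Lipschitz, and its error within distance $h$ of a training observation is at most $(1+\sqrt d)\,\omega h$. It is remarked in [1] that the square root can be removed, and Kirszbraun's theorem [3] does remove it. However, Kirszbraun's construction uses all components together.

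We ask how far these bounds can be improved by a better scalar method. The answer is that they can be improved by a constant factor and no more. The table gives the best possible factors that hold for all $M$, in units of $\omega$ and $\omega h$.

| | Bound in [1] | Best componentwise method | Best method reading $k$ components per output |
|---|---|---|---|
| Lipschitz constant | $\sqrt d$ | between $\frac12\sqrt d$ and $(\frac2\pi+o(1))\sqrt d$ | $\Theta(\sqrt{d/k})$ |
| Error of robust recovery | $1+\sqrt d$ | between $\frac12\sqrt d$ and $\frac12(1+\sqrt d)$ | $\Theta(\sqrt{d/k})$ |

The lower bounds assume nothing about the form of the scalar models or the cost of training them. In our examples a hypothesis with no loss exists, but it cannot be found without comparing the components with one another.

The proofs are collected in the Appendix.

## 2 Related Work

Zaichyk, Biess, Kontorovich and Makarychev [5] use Kirszbraun extension for regression. Their motivation is that separate scalar regressions ignore the relations between outputs. Our results quantify the worst-case cost of ignoring them.

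Known lower bounds for Lipschitz extension mostly concern spaces in which no good extension exists. A loss of order $\sqrt d$ is necessary for maps from general metric spaces into $\mathbb R^d$ [6], and Lipschitz maps from subsets of $\ell_2$ into $\ell_p$, $2<p<\infty$, need not extend [7].

The closest result to ours is that of Mendel and Naor [8, Theorem 1.17], which builds on a construction of Kalton. It implies that *linear* extension operators from finite subsets of $\mathbb R^M$ can be forced to lose a factor of order $M^{1/4}$. Lee and Naor [9] give linear operators that lose $O(\sqrt M)$. A linear operator has the same loss for every $d$, including $d=1$, where the nonlinear McShane–Whitney formula loses nothing. Our work differs in two respects: 1) it covers arbitrary nonlinear methods, for which we know of no earlier lower bound with Euclidean observations, and 2) it determines the dependence on $d$. Corollary 2 also extends the $M^{1/4}$ bound to these methods.

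Several ingredients have earlier sources. Graphs of large girth fail property A [10], although some of them embed coarsely in Hilbert space [11]. Our example is guided by this phenomenon, and we build it by the deletion method of Erdős [12]. Separating the data points by lifting them off a graph is a Euclidean form of the magnification used in [13]. The midpoint formula in Theorem 3(i) is the classical optimal interpolant for scalar Lipschitz data [14].

## 3 Componentwise Lipschitz Learning

**Problem Definition.** Let $Y\subset\mathbb R^M$ be a finite nonempty set of training observations. All norms are Euclidean. By scaling, we take the known Lipschitz bound to be $1$. A *target* is a $1$-Lipschitz map $F:\mathbb R^M\to\mathbb R^d$.

Kirszbraun's theorem [3] states that every $1$-Lipschitz map from a subset of $\mathbb R^M$ to $\mathbb R^d$ extends to a $1$-Lipschitz map on $\mathbb R^M$. Nothing is lost, therefore, by defining targets everywhere.

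The training data are the *columns* $f_j=F_j|_Y$, $j=1,\dots,d$. A *learner on $Y$* turns them into a hypothesis $G=(g_1,\dots,g_d):\mathbb R^M\to\mathbb R^d$.

**Definition 1.** Let $1\le k\le d$. A learner is *$k$-local* if it consists of $d$ routines, where routine $j$ reads $f_j$ and at most $k-1$ other columns, and then outputs the function $g_j$. Each choice of a column may depend on the columns already read. The routines know $Y$, may differ from one another, and may share a random seed. A $1$-local learner is called *componentwise*.

We impose no computational restriction. To avoid questions of measurability, the seed takes finitely many values.

**Definition 2.** A learner is

(i) *interpolating* if $G=F$ on $Y$ for every target and every seed;

(ii) *$L$-robust* if $\mathbb E\,\mathrm{Lip}(G)\le L$ for every target;

(iii) *$\alpha$-accurate at radius $h$* if $\mathbb E\|G(y)-F(y)\|\le\alpha h$ for every target and every $y$ with $\mathrm{dist}(y,Y)\le h$.

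**Example.** The learner of [1] is $g_j(y)=\min_{a\in Y}\{f_j(a)+\|y-a\|\}$. It is componentwise, interpolating and $\sqrt d$-robust. Other componentwise learners can do much better in some respects. For $M=1$, piecewise linear interpolation is $1$-robust for every $d$. For any $M$, the nearest neighbor rule is $1$-accurate at every radius, but it is not robust.

**Property 1.** An interpolating $L$-robust learner is $(1+L)$-accurate at every radius.

**Property 2.** On every $Y$ there is an interpolating $k$-local learner that is $\sqrt{\lceil d/k\rceil}$-robust.

**Definition 3.** The *robustness factor* $\kappa_k(d)$ is the infimum of those $L$ for which every $Y$, in every dimension $M$, admits an interpolating $L$-robust $k$-local learner.

The *precision factor* $\alpha_k(d)$ is the infimum of those $\alpha$ for which there is an $L<\infty$ such that, for all $M$, $Y$ and $h$, some $L$-robust $k$-local learner on $Y$ is $\alpha$-accurate at radius $h$.

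In the second definition, $L$ may be any function of $d$, and the learner need not interpolate.

## 4 Characterization of Componentwise Recovery

The lower bounds rest on a graph with short edges and large average degree, in which every cycle is spread widely in space.

**Lemma 1.** *For every integer $m\ge450$ there is a graph $\Gamma$ on $\{0,1\}^m$ such that*

*(i) the ends of every edge are at Hamming distance $9$;*

*(ii) no cycle has Hamming diameter at most $m/50$;*

*(iii) for every orientation of $\Gamma$, there is a nonempty bipartite subgraph of minimum degree at least $3$, with sides $P$ and $Q$, all of whose edges point from $P$ to $Q$.*

We attach to each edge a column that records on which side of that edge a training point lies. A robust routine must give nearly the same value at the two ends, so its value is wrong at one of them. A routine that sees only this column does not know which end will be tested. Lemma 1 lets us collect $d$ such mistakes at a single test point, using columns that together form a target.

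**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L\ge1$, $h>0$, $0<\delta\le\frac12$ and $M\ge CdL^2\delta^{-6}$. Then there is a finite $Y\subset\mathbb R^M$ such that, for every $L$-robust componentwise learner on $Y$, there are a target $F$ and points $a\in Y$, $y\in\mathbb R^M$ with*
$$\|y-a\|=h,\qquad F(y)=F(a),\tag{1}$$
*and*
$$\mathbb E\|G(y)-F(y)\|\ge\left(\tfrac12-\delta\right)\sqrt d\,h .$$
*If the learner is interpolating, then $\mathbb E\,\mathrm{Lip}(G)\ge(\frac12-\delta)\sqrt d$ for this target.*

Thus one set of training observations defeats all $L$-robust componentwise learners. By (1), the correct output at the test point is simply the label of a nearby training point.

Letting each routine read more columns helps only gradually.

**Theorem 2.** *There is an absolute constant $C'$ with the following property. Let $L\ge1$ and $h>0$, let $n$ be an integer with $1\le n\le\lceil d/(3k)\rceil$, and let $M\ge C'nL^2$. Then there is a finite $Y\subset\mathbb R^M$ such that, for every $L$-robust $k$-local learner on $Y$, there are a target $F$ and points $a\in Y$, $y\in\mathbb R^M$ satisfying (1) and*
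$$\mathbb E\|G(y)-F(y)\|\ge0.3\sqrt n\,h .$$

Hence overlapping, adaptive and random choices of columns gain at most a constant factor over the fixed blocks used to prove Property 2.

Next, we show that both constants in [1] can be improved by componentwise learners.

**Theorem 3.** *Let $Y\subset\mathbb R^M$ be finite.*

*(i) The componentwise learner*
$$g_j(y)=\tfrac12\min_{a\in Y}\{f_j(a)+\|y-a\|\}+\tfrac12\max_{a\in Y}\{f_j(a)-\|y-a\|\}\tag{2}$$
*is interpolating, $\sqrt d$-robust, and $\frac12(1+\sqrt d)$-accurate at every radius.*

*(ii) There is a deterministic interpolating componentwise learner on $Y$ that is $L$-robust with*
$$L=\frac2\pi\left(\sqrt d+12+8\sqrt{1+\ln d}\right).$$

Part (ii) may be unexpected, since a single column can force slope $1$. The idea is that along any given line, at any given scale, most components of a target are nearly constant. Each routine checks whether its own column could be constant on the line, and if so it uses slope at most about $2/\pi$ in that direction. The constant is the ratio of the diameter of a semicircle to its length.

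**Corollary 1.** *For all $1\le k\le d$,*
$$\tfrac12\sqrt d\le\alpha_1(d)\le\tfrac12\sqrt d+\tfrac12,\qquad \tfrac12\sqrt d\le\kappa_1(d)\le\tfrac2\pi\sqrt d+O\!\left(\sqrt{1+\ln d}\right),$$
$$\tfrac16\sqrt{d/k}\le\alpha_k(d)\le1+\sqrt{\lceil d/k\rceil},\qquad \tfrac16\sqrt{d/k}\le\kappa_k(d)\le\sqrt{\lceil d/k\rceil}.$$

In particular, a loss independent of the dimensions is possible only when $k$ is a constant fraction of $d$. For a fixed observation dimension we have the following bound.

**Corollary 2.** *There is an absolute constant $c>0$ such that, for all $M$, $d$ and $k$, some finite $Y\subset\mathbb R^M$ forces every interpolating $L$-robust $k$-local learner to have*
$$L\ge c\min\left\{\sqrt{d/k},\;M^{1/4}\right\}.$$

## 5 Comparison with the Bounds of Jiang, Ahn and Wang

Recall from [1] that a set of signals is $(A^{-1},\omega)$-Lipschitz if any two of its members satisfy $\|x-x'\|\le\omega\|A\circ x-A\circ x'\|$.

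**Linear observations**

Let $A=[I_M\ \ 0]\in\mathbb R^{M\times N}$ and $\omega>1$, and put $d=N-M$ and $\lambda=\sqrt{\omega^2-1}$. The $(A^{-1},\omega)$-Lipschitz sets are exactly the subsets of the graphs $\{(y,\lambda F(y))\}$ of scaled targets. The hypothesis in Theorem 3 of [1] learns $\lambda F$, and it is $\omega\sqrt{N-M}$-Lipschitz.

Suppose that $M\ge C(N-M)^2\delta^{-6}$. By Theorem 1 with $L=\sqrt d$, every interpolating componentwise replacement has, on some Lipschitz training set, a Lipschitz constant of at least
$$\left(\tfrac12-\delta\right)\sqrt{\omega^2-1}\,\sqrt{N-M}.$$
Scaling and translating places the observations in the unit cube, as assumed in [1]. So for large $\omega$, the factor $\sqrt{N-M}$ can be divided by at most $2$. By Theorem 3(ii), it can asymptotically be divided by $\pi/2$.

**Learning all $N$ components**

Theorem 1 of [1] has the factor $\sqrt N$, under the standing assumption $M\le N$. Take $N=2M$ above. A componentwise learner of all $N$ components learns in particular the last $M$ of them. By Corollary 2, it loses a factor of order at least $N^{1/4}$ when $\omega\ge2$. The factor therefore cannot be removed by componentwise learning in this case either, but we do not determine its exponent.

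**Training signals**

The training set in [1] takes one observation from each occupied cell of a grid with $t^M$ cells, where $t=\lceil(1+\sqrt d)\,\omega\sqrt M/\epsilon\rceil$. The proof of precision $\epsilon$ uses only the covering radius $h=\sqrt M/t$. With the learner (2), the factor $1+\sqrt d$ in $t$ can be halved, which reduces the bound on the training set by about $2^M$.

Theorem 1 shows that no guarantee for robust componentwise learning that is based only on the covering radius, and is uniform in $M$, can bring this factor below $\frac12\sqrt d$. This is not a lower bound on the size of a specially designed training set.

## 6 Conclusion

We have determined the cost of learning the components of a Lipschitz signal separately, up to an additive $\frac12$ for precision and an asymptotic factor $4/\pi$ for robustness. Reading $k$ components per output reduces both costs by a factor of order $\sqrt k$ and no more.

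Two questions remain. The first is the exact asymptotic constant of $\kappa_1(d)$, which lies between $\frac12$ and $\frac2\pi$. The second concerns $M\ll d^2$. There the best componentwise robustness lies, up to constants, between $M^{1/4}$ and $\min\{\sqrt d,\sqrt M\}$, by Corollary 2 and [1, 9].

## Appendix

**Proof of Property 1.** Let $a\in Y$ with $\|y-a\|\le h$. Since $G(a)=F(a)$,
$$\|G(y)-F(y)\|\le\|G(y)-G(a)\|+\|F(a)-F(y)\|\le(\mathrm{Lip}(G)+1)h.$$
Now take expectations. *Q.E.D.*

**Proof of Property 2.** Split the columns into $\lceil d/k\rceil$ blocks of size at most $k$. Extend each block to a $1$-Lipschitz map by Kirszbraun's theorem, and add the squared increments of the blocks. *Q.E.D.*

**Proof of Lemma 1.** Join each pair at Hamming distance $9$ independently with probability $p=32/\binom m9$. The expected number of edges is $16\cdot2^m$.

Fix a vertex $v$ and an integer $l\ge3$. Consider the sequences $v=v_0,v_1,\dots,v_l=v$ whose consecutive terms are at distance $9$ and whose terms are all within distance $m/50$ of $v$. By ordering the nine bit flips in each step, such a sequence gives $(9!)^l$ closed walks of $9l$ single flips. Different sequences give different walks, and all these walks stay within distance $m/50+9\le m/25$ of $v$.

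In such a walk, half of the flips move away from $v$, with at most $m$ choices each. The other half move toward $v$, with at most $m/25$ choices each. So the number of walks is at most
$$2^{9l}\,(m\cdot m/25)^{9l/2}=(2m/5)^{9l}.$$
Since $p\le32\cdot9!/(m-9)^9$, the expected number of $l$-cycles through $v$ of diameter at most $m/50$ is at most
$$\frac{(2m/5)^{9l}}{(9!)^l}\,p^l\le\left(32\Big(\frac{2m}{5(m-9)}\Big)^9\right)^l\le16^{-l}.$$
Summing over $v$ and $l$, the expected number of such cycles is less than $2^m$. Delete one edge from each of them. For some outcome at least $8\cdot2^m$ edges remain, and this graph $\Gamma$ satisfies (i) and (ii).

Now orient $\Gamma$ arbitrarily. In a uniformly random partition of the vertices into $P$ and $Q$, each edge points from $P$ to $Q$ with probability $\frac14$. So some partition has at least $2\cdot2^m$ such edges. Keep only those edges, and repeatedly delete a vertex of degree at most $2$. If all vertices were deleted, there would have been at most $2(2^m-1)$ edges. Hence a nonempty subgraph remains, which proves (iii). *Q.E.D.*

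We first prove the lower bound for learners of a special form. A *rule* $H$ assigns to each $1$-Lipschitz $f:Y\to\mathbb R$ a function $Hf:\mathbb R^M\to\mathbb R$. It is *odd* if $H(-f)=-Hf$. For a target $F$ with columns $f_1,\dots,f_n$, write $HF=(Hf_1,\dots,Hf_n)$.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $L\ge1$, $h>0$, $0<\delta\le\frac12$ and $M\ge CnL^2\delta^{-6}$. Then there is a finite $Y\subset\mathbb R^M$ such that the following holds. If $H$ is an odd rule and $HF$ is $L$-Lipschitz for every target $F:\mathbb R^M\to\mathbb R^n$, then there are a target $F$ and points $a\in Y$, $y\in\mathbb R^M$ satisfying (1) and*
$$\|HF(y)-F(y)\|\ge\left(\tfrac12-\delta\right)\sqrt n\,h.$$

**Proof of Lemma 2.** Scaling observations and labels together, we may take $h=1$. Put
$$\theta=\frac\delta6,\qquad\beta=\frac\theta L,\qquad R=\frac{2\sqrt n}\theta,\qquad m=\left\lceil\frac{7200\,nL^2}{\theta^4}\right\rceil,\qquad\mu=\frac1{1+2\theta}.$$

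*Step 1: the observations.* Scale the graph of Lemma 1 so that its vertex set is $V=\{0,\beta/3\}^m\subset\mathbb R^m$. Every edge then has Euclidean length $\beta$.

For $z\in V$, let $T_z$ be the subgraph induced by the vertices within Euclidean distance $R$ of $z$. Its Hamming diameter is at most $36R^2/\beta^2\le m/50$, so it is a forest. Choose a root in each component, with $z$ the root of its own component, and direct all edges toward the roots. Every vertex has out-degree at most $1$ in $T_z$.

Let $m'=\lceil3m/\theta^2\rceil$. There are unit vectors $\tau_z\in\mathbb R^{m'}$, $z\in V$, with $\langle\tau_z,\tau_{z'}\rangle\le\theta$ for $z\ne z'$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $4^me^{-m'\theta^2/2}<1$. Define
$$a_z=(z,\tau_z),\qquad Y=\{a_z:z\in V\}\subset\mathbb R^{m+m'}.$$
For a suitable $C$ we have $m+m'\le M$. Any remaining coordinates are set to zero.

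*Step 2: the columns.* Let $\chi$ equal $1$ on $[0,R/4]$, equal $0$ on $[R/2,\infty)$, and be linear in between. For an ordered edge $e=(u,w)$ of $\Gamma$ with midpoint $o_e$, put $\chi_e(z)=\chi(\|z-o_e\|)$. If $\chi_e(z)>0$, then the edge belongs to $T_z$. Define
$$f_e(a_z)=\begin{cases}+\frac\mu2\chi_e(z)&\text{if $T_z$ directs the edge from $u$ to $w$},\\[2pt]-\frac\mu2\chi_e(z)&\text{otherwise.}\end{cases}$$
Reversing $e$ changes the sign of $f_e$.

Consider ordered edges $e_1,\dots,e_r$ with $r\le n$, and suppose that
$$\text{for every $z$, at most one of the numbers $f_{e_j}(a_z)$ is positive.}\tag{3}$$
We claim that $F=(f_{e_1},\dots,f_{e_r})$ is $1$-Lipschitz on $Y$. By (3),
$$F(a_z)=\mu\left(b(z)-\tfrac12X(z)\right),$$
where $X(z)=(\chi_{e_j}(z))_j$, and $b(z)$ has at most one nonzero entry, which lies in $[0,1]$. The map $X$ is $(4\sqrt n/R)$-Lipschitz. Therefore
$$\|F(a_z)-F(a_{z'})\|\le\mu\left(\theta\|z-z'\|+\|b(z)-b(z')\|\right).\tag{4}$$
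For $z\ne z'$ we have $\|b(z)-b(z')\|\le\sqrt2$ and $\|a_z-a_{z'}\|^2\ge\|z-z'\|^2+2(1-\theta)$. So the Lipschitz constant is at most $\mu(\theta+(1-\theta)^{-1/2})\le\mu(1+2\theta)=1$. In particular, taking $r=1$, each $f_e$ is $1$-Lipschitz, and $Hf_e$ is defined.

*Step 3: the target.* Since $H$ is odd, every edge of $\Gamma$ has an ordering $e$ with
$$(Hf_e)(o_e,0)\ge0.\tag{5}$$
Orient $\Gamma$ in this way, and take the subgraph given by Lemma 1(iii).

Let $q=\max\{1,\lceil\log_2n\rceil\}$. Then $n\le2^q\le2n$ and $q\beta\le2\sqrt n\,\theta\le R/4$. Choose a vertex $v$ of the subgraph, in $P$ if $q$ is odd and in $Q$ if $q$ is even. Starting from $v$, grow a binary tree of depth $q$ in the subgraph, by giving each vertex two neighbors other than its parent. All these vertices are within distance $R/4$ of $v$. They are distinct, because they are the ends of different non-backtracking walks from $v$ in the forest $T_v$.

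Choose $n$ leaves $w_1,\dots,w_n$, with parents $u_1,\dots,u_n$. Since $u_j\in P$, each $e_j=(u_j,w_j)$ satisfies (5).

These edges also satisfy (3). Suppose that $f_{e_i}(a_z)>0$ and $f_{e_j}(a_z)>0$ with $i\ne j$. Then $\|z-v\|\le3R/4$, so the whole binary tree lies in $T_z$. In the path from $w_i$ to $w_j$, both end edges are directed by $T_z$ toward the ends of the path. Thus every edge of the path has its tail at an interior vertex. The path has more edges than interior vertices, so some vertex has out-degree at least $2$, a contradiction.

Hence $F=(f_{e_1},\dots,f_{e_n})$ is $1$-Lipschitz on $Y$. In $T_v$, every edge of the binary tree points toward $v$, and $\chi_{e_j}(v)=1$. So
$$b(v)=0,\qquad F(a_v)=-\tfrac\mu2(1,\dots,1).$$
Put $a=a_v$, $y=(v,0)$ and $F(y)=F(a)$. By (4), for every $z$,
$$\|F(a_z)-F(y)\|\le\mu(\theta\|z-v\|+1)\le\sqrt{\|z-v\|^2+1}=\|a_z-y\|.$$
Thus $F$ is $1$-Lipschitz on $Y\cup\{y\}$, and it extends to a target satisfying (1).

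*Step 4: the error.* Write $HF=(g_1,\dots,g_n)$. For $0\le i<q$, let $y_{j,i}=(z,0)$, where $z$ is the ancestor of $w_j$ at depth $i$. Let $y_{j,q}=(o_{e_j},0)$, and put $\xi_i=(g_j(y_{j,i}))_{j=1}^n$. Then $\xi_0=HF(y)$. By (5), all entries of $\xi_q$ are nonnegative, so
$$\|\xi_q-F(y)\|\ge\tfrac\mu2\sqrt n.$$

For fixed $i\ge1$, the pair $(y_{j,i-1},y_{j,i})$ takes at most $2^i$ values as $j$ varies, and its two points are at distance at most $\beta$. Since $HF$ is $L$-Lipschitz, the indices $j$ that share one pair contribute at most $L^2\beta^2=\theta^2$ in total to $\|\xi_i-\xi_{i-1}\|^2$. Consequently,
$$\|\xi_q-\xi_0\|\le\theta\sum_{i=1}^q2^{i/2}\le\frac{\theta\sqrt{2n}}{1-2^{-1/2}}\le5\theta\sqrt n.$$
Since $\mu\ge1-2\theta$, we obtain $\|HF(y)-F(y)\|\ge(\frac12-6\theta)\sqrt n=(\frac12-\delta)\sqrt n$. *Q.E.D.*

The next lemma reduces general learners to odd rules.

**Lemma 3.** *Consider an $L$-robust $k$-local learner on $Y$ with $d$ outputs. Let $1\le n\le d$, and suppose that $p=\binom{d-k}{n-1}/\binom{d-1}{n-1}$ is positive. Then there is an odd rule $H$ such that, for every target $F:\mathbb R^M\to\mathbb R^n$:*

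*(i) $HF$ is $(L/p)$-Lipschitz;*

*(ii) for every $y$ there is a linear isometry $U:\mathbb R^n\to\mathbb R^d$ for which the hypothesis $G^{UF}$ learned from the target $UF$ satisfies*
$$\mathbb E\|G^{UF}(y)-UF(y)\|\ge p\,\|HF(y)-F(y)\|.$$

**Proof of Lemma 3.** By adding reads whose results are ignored, assume that each routine reads exactly $k-1$ columns besides its own. Let $g_j[f]$ be the output of routine $j$ when column $j$ is $f$ and all other columns are zero. Define
$$Hf=\mathbb E\big(s\,g_j[sf]\big),$$
where the index $j$ and the sign $s$ are uniform, and $j$, $s$ and the seed are independent. This rule is odd.

Given $F$, choose a uniformly random injection $J:\{1,\dots,n\}\to\{1,\dots,d\}$ and uniform signs $s_1,\dots,s_n$, all independent of each other and of the seed. Let $U$ send the $i$-th basis vector to $s_i$ times the $J(i)$-th basis vector.

Let $B_i$ be the event that the run producing $g_{J(i)}[s_if_i]$ reads none of the columns $J(i')$, $i'\ne i$. The columns read in this run are determined by $J(i)$, $s_i$ and the seed. Conditionally on these, $B_i$ has probability exactly $p$. On $B_i$, routine $J(i)$ receives the same answers on the data $UF$ as in this run, so it gives the same output.

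Let $\Pi$ be the diagonal matrix of the indicators of $B_1,\dots,B_n$. We have shown that
$$HF=\frac1p\,\mathbb E\big(\Pi U^TG^{UF}\big).$$
Since $U^TU=I$ and $\mathbb E\,\Pi=pI$, also
$$HF-F=\frac1p\,\mathbb E\big(\Pi U^T(G^{UF}-UF)\big).$$
The matrix $\Pi U^T$ has norm at most $1$ and does not depend on the point of evaluation. The first identity therefore gives (i). The second gives the inequality in (ii) on average over $U$, and hence for some $U$. *Q.E.D.*

**Proof of Theorem 1.** Take $Y$ from Lemma 2 with $n=d$. For $k=1$, Lemma 3 holds with $p=1$. Apply Lemma 2 to the resulting rule, and then apply Lemma 3(ii). The target $UF$ still satisfies (1), and it has the stated error.

If the learner is interpolating, then (1) gives $\|G(y)-F(y)\|=\|G(y)-G(a)\|\le h\,\mathrm{Lip}(G)$. This proves the last assertion. *Q.E.D.*

**Proof of Theorem 2.** If $n=1$, then $p=1$ in Lemma 3. Otherwise $3k(n-1)\le d-1$, and a union bound gives
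$$p\ge1-\frac{(n-1)(k-1)}{d-1}\ge\frac23.$$
Take $Y$ from Lemma 2 with Lipschitz bound $3L/2$ and $\delta=1/20$. As in the preceding proof, Lemmas 2 and 3 give an error of at least $\frac23\cdot\frac9{20}\sqrt n\,h=0.3\sqrt n\,h$. *Q.E.D.*

For Theorem 3 we need one geometric inequality. All paths below are polygonal and parametrized by arc length.

**Lemma 4.** *Let $\gamma$ be a path from $a$ to $b$, and let $0<\Delta\le\|a-b\|$. Let $\sigma(s)$ be the sum of the distances from $a$ and from $b$ to the tangent line of $\gamma$ at $s$. Then*
$$\frac\pi2\,\Delta\le\int\left(1+\frac{2(\Delta-\sigma(s))_+}\Delta\right)ds.$$

**Proof of Lemma 4.** Put $r=\|\gamma-a\|$, $q=\|\gamma-b\|$ and $w=\sqrt{r^2+q^2}$. Since $r+q\ge\Delta$, we have $w^2\ge\Delta^2/2$. The polar angle $\psi$ of the point $(q,r)$ is a Lipschitz function of $s$ that goes from $0$ to $\pi/2$. Almost everywhere,
$$w^2\psi'=qr'-rq',\qquad\sigma=r\sqrt{1-r'^2}+q\sqrt{1-q'^2}.$$
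By the Cauchy–Schwarz inequality,
$$qr'+r\sqrt{1-r'^2}\le w,\qquad-rq'+q\sqrt{1-q'^2}\le w.$$
Adding these gives $w^2\psi'\le2w-\sigma$. Hence
$$\Delta\psi'\le\frac{\Delta(2w-\Delta)}{w^2}+\frac{\Delta(\Delta-\sigma)_+}{w^2}\le1+\frac{2(\Delta-\sigma)_+}\Delta.$$
Integrate along the path. *Q.E.D.*

**Proof of Theorem 3.** (i) The minimum and the maximum in (2) are both $1$-Lipschitz extensions of $f_j$. This gives interpolation and $\sqrt d$-robustness.

Let $a\in Y$ with $\|y-a\|\le h$, and put $\zeta=F(a)-F(y)$, so that $\|\zeta\|\le h$. The minimum lies in $[F_j(y),\,F_j(y)+h+\zeta_j]$, and the maximum lies in $[F_j(y)-h+\zeta_j,\,F_j(y)]$. Therefore $|g_j(y)-F_j(y)|\le\frac12(h+|\zeta_j|)$, and $\|G(y)-F(y)\|\le\frac12(\sqrt d+1)h$.

(ii) By (i), we may assume $d\ge5$. Put $\eta=d^{-1/2}<\frac12$ and $D(y)=\mathrm{dist}(y,Y)$. For a unit vector $v$ and $a,b\in Y$, let
$$\ell=y+\mathbb Rv,\qquad r_{ab}=\max\{\|y-a\|,\|y-b\|\}.$$
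For a $1$-Lipschitz $f:Y\to\mathbb R$ and $y\notin Y$, define
$$E_f(y,v)=\max_{a,b\in Y:\ r_{ab}\le d\,D(y)}\frac{\big(f(b)-f(a)-\mathrm{dist}(a,\ell)-\mathrm{dist}(b,\ell)\big)_+}{r_{ab}}.\tag{6}$$
Set $E_f(y,v)=0$ for $y\in Y$. This is a Borel function with values in $[0,2]$, and it is even in $v$. Put
$$\rho_f=\frac2\pi(1+12\eta+4E_f).$$
The learner applies to each column the rule
$$Hf(y)=\inf\left\{f(a)+\int\rho_f(\gamma,\gamma')\,ds\ :\ a\in Y,\ \gamma\text{ a path from $a$ to $y$}\right\}.$$

*Robustness.* Fix a target $F$, a point $y\notin Y$ and a unit vector $v$. Write $D=D(y)$ and $\varphi(t)=F(y+tv)$. Let $a,b$ attain (6) for $f=f_j$, and put $r=r_{ab}$, so that $D\le r\le dD$.

The projections of $a$ and $b$ onto $\ell$ have parameters in $[-r,r]$. Since $F_j$ is $1$-Lipschitz, the numerator in (6) is at most $\int_{-r}^r|\varphi_j'|$. Hence
$$E_{f_j}(y,v)^2\le\frac2r\int_{-r}^r\varphi_j'(t)^2\,dt\le2\int_{-dD}^{dD}\frac{\varphi_j'(t)^2}{\max\{|t|,D\}}\,dt.$$
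As $\sum_j\varphi_j'^2\le1$ almost everywhere, we get $\sum_jE_{f_j}^2\le4(1+\ln d)$. By the triangle inequality,
$$\Big(\sum_j\rho_{f_j}^2\Big)^{1/2}\le\frac2\pi\left(\sqrt d+12+8\sqrt{1+\ln d}\right)=L.$$
Appending a segment to a path shows that $|Hf_j(y)-Hf_j(y')|$ is at most the integral of $\rho_{f_j}$ along $[y,y']$. Minkowski's integral inequality now shows that $HF$ is $L$-Lipschitz.

*Interpolation.* The constant path gives $Hf\le f$ on $Y$. It remains to prove that every path $\gamma:[0,\Lambda]\to\mathbb R^M$ with both ends in $Y$ satisfies
$$f(\gamma(\Lambda))-f(\gamma(0))\le\int_0^\Lambda\rho_f(\gamma,\gamma')\,ds.\tag{7}$$
Write $D(s)=D(\gamma(s))$. We first find a finite set $T\subset[0,\Lambda]$, containing $0$ and $\Lambda$, such that

(a) $D(s)\ge\eta\,\mathrm{dist}(s,T)$ for all $s$;

(b) $\max\{D(s),D(s')\}\le\eta(s'-s)$ for consecutive points $s<s'$ of $T$.

Start with $T$ equal to the zero set of $D$, which is finite. Near each zero $s_0$ we have $D(s)=|s-s_0|$. While the set
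$$W=\{s\notin T:D(s)\le\eta\,\mathrm{dist}(s,T)\}$$
is nonempty, add to $T$ a point of $W$ at which $D$ is smallest. Such a point exists: each point of $T$ has a neighborhood that misses $W$, so $W$ is compact.

The set $W$ shrinks at each step, so the values of $D$ at the added points are positive and nondecreasing. The added points are therefore separated by at least the first such value divided by $\eta$, and the process stops. At that time (a) holds. For (b), either both points are zeros of $D$, or the one added later has the larger value of $D$ and belonged to $W$ when it was added.

For each $s\in T$, fix a point $a_s\in Y$ nearest to $\gamma(s)$. Let $s<s'$ be consecutive in $T$, and put $l=s'-s$ and $\Delta=f(a_{s'})-f(a_s)$. By telescoping, (7) follows once we show that $\Delta\le\int_s^{s'}\rho_f$. This is immediate if $\Delta\le l/2$, because $\rho_f\ge2/\pi$.

Suppose that $\Delta>l/2$. Apply Lemma 4 to the path that goes straight from $a_s$ to $\gamma(s)$, follows $\gamma$ to $\gamma(s')$, and then goes straight to $a_{s'}$. Let $I=[s+\eta l,\ s'-\eta l]$. By (b), the part of this path other than $\gamma|_I$ has length at most $4\eta l$. On that part, the integrand of Lemma 4 is at most $3$.

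At a point of $\gamma|_I$, both $a_s$ and $a_{s'}$ are within distance $l$, by (b). Also $D\ge\eta^2l=l/d$, by (a). So this pair is admissible in (6), and
$$(\Delta-\sigma)_+\le l\,E_f\le2\Delta E_f.$$
Lemma 4 now gives
$$\frac\pi2\Delta\le12\eta l+\int_I(1+4E_f)\le\frac\pi2\int_s^{s'}\rho_f.$$
This proves (7). *Q.E.D.*

**Proof of Corollary 1.** The upper bounds are Theorem 3 and Properties 1 and 2. For $k=1$, the lower bounds follow from Theorem 1, applied with any finite $L$, by letting $\delta\to0$. For general $k$, use Theorem 2 with $n=\lceil d/(3k)\rceil$, and note that $0.3/\sqrt3>1/6$. For an interpolating learner, (1) turns the bound on the error into the same bound on $\mathbb E\,\mathrm{Lip}(G)$. *Q.E.D.*

**Proof of Corollary 2.** If $M<C'$, take any two-point set $Y$, on which interpolation forces $L\ge1$. Otherwise put
$$n=\min\left\{\lceil d/(3k)\rceil,\ \big\lfloor\sqrt{M/C'}\big\rfloor\right\},$$
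and take $Y$ from Theorem 2 with Lipschitz bound $\sqrt n$. An interpolating $L$-robust learner on $Y$ either has $L>\sqrt n$, or is $\sqrt n$-robust. In the second case, Theorem 2 and (1) give $L\ge0.3\sqrt n$. *Q.E.D.*
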